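# OPTIMAL RECOVERY AND SHARP ADAPTIVE ESTIMATION IN NONDIAGONAL INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study adaptation over a scale of ellipsoids in a Gaussian inverse problem whose operator need not be diagonal in the axes of the ellipsoids. When the rate is of power type and adaptation is not free, the exact adaptive $L_2$-risk is shown to be the squared error of optimal recovery at an explicit inflated noise level. We apply this to the continuation of a harmonic function from sensors distributed arbitrarily over a union of arcs. The rates are given by harmonic measure, and a design attains them if and only if it satisfies Szegő's condition.

*Key words and phrases:* ill-posed problem, sharp adaptation, optimal recovery, partial data, Szegő condition.

**1. Introduction.** Let $K\colon H\to H'$ be a known bounded operator between real separable Hilbert spaces. An element $f\in H$ is to be estimated, under the loss $\|\hat f-f\|^2$, from
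$$Y=Kf+\varepsilon\xi,\tag{1}$$
where $\xi$ is Gaussian white noise on $H'$ and $0<\varepsilon<1$. It belongs to an ellipsoid of unknown smoothness and radius. Earlier work falls into three groups.

1°. *Diagonal problems.* Here the singular vectors of $K$ are the axes of the ellipsoid. For polynomially decreasing singular values, adaptation is free, even in the constant [5]. If the singular values and the semiaxes both decrease exponentially, the minimax rate is a power of $\varepsilon$ [10], and adaptation costs a logarithmic factor [22]. Cavalier, Golubev, Lepski and Tsybakov [4] found the exact adaptive risk in this case. It is the value of a linear program, and it is attained by thresholding running blocks of coefficients. For spectral regularization with general spectra, see [9], [16].

2°. *Nondiagonal problems.* Rates are known when $\|Kf\|$ is equivalent to a diagonal norm [17], [19], and for some spatially inhomogeneous operators [20]. Juditsky and Nemirovski [12] treat arbitrary matrices, up to constant and logarithmic factors.

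3°. *Linear functionals.* For a scalar target, the minimax risk is governed by optimal recovery [7]. So are the exact adaptive constants of Lepski and Spokoiny [15] and of Klemelä and Tsybakov [13].

Our question comes from the first example in [4], where a harmonic function is observed uniformly on a circle. What becomes of the exact adaptive risk if the sensors are placed unevenly, or cover only part of the circle?

*Example.* Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, let $m$ be normalized Lebesgue measure, and let $f=\sum_{k\in\mathbf Z}\theta_ke^{ikx}\in L_2(m)$ be real. The solution of the Dirichlet problem in the unit disc with boundary values $f$ has, on the circle of radius $e^{-\rho/2}<1$, the trace
$$Kf(x)=\sum_{k\in\mathbf Z}e^{-\rho|k|/2}\theta_ke^{ikx}.\tag{2}$$
Sensors distributed according to a probability measure $\mu$ correspond to (1) with $H'=L_2(\mu)$. For $\mu=m$ the problem is diagonal. If $\mu$ misses an arc, $\|Kf\|$ is not equivalent to any rotation invariant norm, and there are no independent Fourier coefficients to group into blocks.

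We answer the question for a general operator $K$. Let $r_\varepsilon$ be the linear minimax risk, assumed to be of power type. Let $\psi_\varepsilon$ be the squared error of optimal recovery under deterministic noise of size $\varepsilon\sqrt{2\log(r_\varepsilon/\varepsilon^2)}$. If $\psi_\varepsilon=O(r_\varepsilon)$, adaptation costs at most an arbitrarily slowly growing factor. If $r_\varepsilon=o(\psi_\varepsilon)$, locally uniformly in the smoothness, then $\psi_\varepsilon$ is the exact adaptive risk. No commutation or link condition is imposed. To our knowledge, exact adaptive $L_2$ constants were previously unavailable without such structure.

In the Example we find the rates for sensors on any finite union of arcs, and we characterize the designs that attain them. For the whole circle we also find the extremal problem that replaces the linear program of [4]. Deterministic power laws for analytic continuation to a point are studied in [6], [11], [21].

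**2. Setting of the problem.** Fix an orthonormal basis $\{\varphi_k\}_{k\ge1}$ of $H$ and numbers $0\le t_1\le t_2\le\cdots$ tending to infinity. With $\theta_k=(f,\varphi_k)$ and $\alpha\ge0$, put
$$\|f\|_\alpha^2=\sum_ke^{\alpha t_k}\theta_k^2,\qquad \Theta(\alpha,L)=\{f\colon\|f\|_\alpha^2\le L\}.\tag{3}$$
The choice $t_k=2\log k$ gives Sobolev ellipsoids. The choice $t_k=k$ gives those of [4], without the additional subexponential weights allowed there. Define
$$\mathcal R_\varepsilon(\hat f;\alpha,L)=\sup_{f\in\Theta(\alpha,L)}\mathbf E_f\|\hat f-f\|^2,\qquad r_\varepsilon(\alpha)=\varepsilon^2+\inf_G\mathcal R_\varepsilon(GY;\alpha,1),$$
where $G\colon H'\to H$ ranges over Hilbert–Schmidt operators. The function $r_\varepsilon$ is nonincreasing and at most 2. Since $GK$ is compact, $r_\varepsilon(0)\ge1$. For each $\alpha$ there is a $G$ such that
$$\|f-GKf\|\le r_\varepsilon(\alpha)^{1/2}\|f\|_\alpha,\qquad \varepsilon\|G\|_{HS}\le r_\varepsilon(\alpha)^{1/2}.\tag{4}$$

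**Definition 1.** The problem has a *power rate* at $\alpha>0$ if, for some $\tau>0$ and all small $\varepsilon$,
$$\varepsilon^{2-\tau}\le r_\varepsilon(\alpha)\le\varepsilon^\tau.\tag{5}$$

Consider the modulus of continuity
$$\omega(\delta;\alpha,L)=\sup\{\|f\|\colon\|Kf\|\le\delta,\ f\in\Theta(\alpha,L)\}.$$
It is the error of optimal recovery under noise of norm at most $\delta$ [18]. It is nondecreasing in $\delta$ and $L$, nonincreasing in $\alpha$, and homogeneous:
$$\omega(s\delta;\alpha,s^2L)=s\,\omega(\delta;\alpha,L).\tag{6}$$
With $\Phi$ the standard normal distribution function, we have
$$\omega(\delta;\alpha,L)\le(\sqrt L+\delta/\varepsilon)\,r_\varepsilon(\alpha)^{1/2},\qquad \inf_{\hat f}\mathcal R_\varepsilon(\hat f;\alpha,L)\ge\Phi(-1)\,\omega^2(\varepsilon;\alpha,L).\tag{7}$$
The first inequality follows from (4). The second follows by testing $f$ against $-f$.

An estimator with nearly parametric risk at zero can have squared norm of order $r_\varepsilon$ only with $\mathbf P_0$-probability about $\varepsilon^2/r_\varepsilon$. This suggests that it must miss every signal with $\|Kf\|$ below the corresponding Gaussian quantile. We therefore define
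$$\delta_\varepsilon(\alpha)=\varepsilon\sqrt{2\log\frac{r_\varepsilon(\alpha)}{\varepsilon^2}},\qquad \psi_\varepsilon(\alpha,L)=\omega^2(\delta_\varepsilon(\alpha);\alpha,L).\tag{8}$$
By (6), the exact asymptotics of $\psi_\varepsilon$ depends on $r_\varepsilon$ only through the leading term of this logarithm.

**3. Adaptive estimator and its optimality.** The estimator has one integer parameter $N\ge1$. Put $n=\log(1/\varepsilon)$. For integers $0\le j\le n^3$, let $\alpha_j=j/n^2$ and $v_j=r_\varepsilon(\alpha_j)^{1/2}$, and let $G_j$ satisfy (4) at $\alpha_j$. Set
$$D_j=v_j+\omega(3\varepsilon\sqrt n;\alpha_j,1),\qquad \delta_j=\varepsilon\sqrt{2\log(n^6v_{j-1}^2/\varepsilon^2)},\tag{9}$$
where $\delta_j$ is defined for $j\ge1$. The sequence $D_j$ is nonincreasing. For small $\varepsilon$ we have $\delta_j\le3\varepsilon\sqrt n$ and, by (7), $D_j\le5\sqrt n\,v_j$.

Let $\mathcal L=\{1/N,2/N,\dots,N\}$. For $j\ge1$ and $\ell\in\mathcal L$, Lemma 1 below combines $G_j$ with a Tikhonov regularizer to give an operator $S=S_{j,\ell}$ such that, for all $u$ and $z$,
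$$\|u-S(Ku+z)\|\le\max\Big(\frac{\|u\|_{\alpha_j}}{\sqrt\ell},\frac{\|z\|}{\delta_j}\Big)\Big[\Big(1+\frac2N\Big)\omega(\delta_j;\alpha_j,\ell)+\sqrt\ell\,v_j\Big],\tag{10}$$
$$\varepsilon\|S\|_{HS}\le3Nv_j.\tag{11}$$
We say that $g\in H$ *passes test* $j$ if
$$\min_{\|z\|\le\delta_j}\|S_{j,\ell}(Y-Kg+z)\|\le6Nv_j\qquad\text{for all }\ell\in\mathcal L.\tag{12}$$
Let $\mathcal F_j$ consist of those $g\in\Theta(\alpha_j,N)$ that pass tests $1,\dots,j$. These sets are closed, convex and decreasing, and $\mathcal F_0\ne\varnothing$. The estimator is built in three steps.

1. Let $\hat\jmath$ be the largest $j$ with $\mathcal F_j\ne\varnothing$, and let $\hat g$ be the element of least norm in $\mathcal F_{\hat\jmath}$.
2. Let $\hat t$ be the largest number $2^i$, $i\in\mathbf Z$, not exceeding $D_{\hat\jmath}/N$. Put $\tilde f=G_{j(\hat t)}Y$, where $j(t)$ is the first index with $v_j\le t$, or the last index if there is none.
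3. Let $f^*$ be the projection of $\tilde f$ onto the closed ball $B$ with centre $\hat g$ and radius $e^ND_{\hat\jmath}$.

The first step is a form of Lepski's method [14], written as an intersection of confidence sets as in [8]. The other two steps take over the role of the running blocks of [4]. Once a signal has been detected near the critical resolution, they make its estimation error negligible.

**Theorem 1.** *Let $K$ be any bounded operator for which the problem has a power rate at $\alpha$, and let $L>0$. There are $C$, $N_0$ and $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and $N_0\le N\le\log\log(1/\varepsilon)$,*
$$\mathcal R_\varepsilon(f^*;\alpha,L)^{1/2}\le\Big(1+\frac CN\Big)\psi_\varepsilon(\alpha,L)^{1/2}+e^{2N}r_\varepsilon(\alpha)^{1/2}.\tag{13}$$

The next theorem shows that $\psi_\varepsilon$ is optimal in the sense used in [4]. A gain in the constant on one ellipsoid is paid for by a power of $\varepsilon$ on all sufficiently smooth ones.

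**Theorem 2.** *Assume a power rate at $\alpha_0$, and let $r_\varepsilon(\alpha_0)=O(\psi_\varepsilon(\alpha_0,L_0))$. Suppose that an estimator $\hat f$ satisfies*
$$\limsup_{\varepsilon\to0}\frac{\mathcal R_\varepsilon(\hat f;\alpha_0,L_0)}{\psi_\varepsilon(\alpha_0,L_0)}<1.\tag{14}$$
*Then there are $\kappa>0$ and $\alpha'$ such that, for all $\alpha>\alpha'$ and $L>0$,*
$$\lim_{\varepsilon\to0}\varepsilon^\kappa\,\frac{\mathcal R_\varepsilon(\hat f;\alpha_0,L_0)}{\psi_\varepsilon(\alpha_0,L_0)}\,\frac{\mathcal R_\varepsilon(\hat f;\alpha,L)}{\psi_\varepsilon(\alpha,L)}=\infty.$$
*The same implication holds along any sequence $\varepsilon\to0$.*

**Corollary 1.** *Assume a power rate at every $\alpha>0$. Let $N=N_\varepsilon\to\infty$ satisfy $N\le\log\log(1/\varepsilon)$ and $e^{4N}r_\varepsilon(\alpha)=o(\psi_\varepsilon(\alpha,1))$ for every $\alpha>0$. Then, for all $\alpha,L>0$,*
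$$\lim_{\varepsilon\to0}\frac{\mathcal R_\varepsilon(f^*;\alpha,L)}{\psi_\varepsilon(\alpha,L)}=1.$$

Indeed, the upper limit is at most 1 by Theorem 1 and (6). Theorem 2, applied to $f^*$, then excludes a smaller lower limit. A suitable sequence $N_\varepsilon$ exists whenever $r_\varepsilon(\alpha)/\psi_\varepsilon(\alpha,1)\to0$ locally uniformly in $\alpha$.

*Remark 1.* If $\psi_\varepsilon=O(r_\varepsilon)$, then (13) gives the order $r_\varepsilon$ up to a factor that grows as slowly as we please. No exact constant is claimed in that case.

**4. The Dirichlet problem with a general design.** We return to (2), with $\|f\|_\alpha^2=\sum e^{\alpha|k|}|\theta_k|^2$ and $\gamma=\alpha+\rho$. Let $\Gamma$ be either $\mathbf T$ or a finite union of disjoint nondegenerate closed arcs. Let $\mu$ be any probability measure carried by $\Gamma$, with Lebesgue decomposition $d\mu=h\,dm+d\mu_s$.

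Consider the cylinder $\Sigma=\{z\in\mathbf C/2\pi\mathbf Z\colon|\operatorname{Im}z|<\gamma/2\}$. For $x\in\mathbf T$, let $\pi_x$ be the harmonic measure of $\Sigma\setminus\Gamma$ at $z_x=x+i\rho/2$. Put
$$w(x)=\pi_x(\Gamma),\qquad w_*=\min_xw(x).$$
The function $w$ is real analytic, with values in $(0,1)$. By Laplace's method, as $\delta\to0$,
$$J(\delta):=\int\delta^{2w(x)}\,dm(x)\asymp\delta^{2w_*}\Big(\log\frac1\delta\Big)^{-\beta}.\tag{15}$$
Here $1/\beta$ is the highest order of a zero of $w-w_*$, and $\beta=0$ if $w$ is constant.

Let $d(x)$ be the distance from $x$ to the endpoints of $\Gamma$, with $d\equiv1$ if $\Gamma=\mathbf T$. *Szegő's condition* is
$$\int_\Gamma\frac{\log h(x)}{\sqrt{d(x)}}\,dm(x)>-\infty.\tag{16}$$

**Theorem 3.** *Let $\alpha,L>0$.*

(i) *If* (16) *holds, then*
$$\inf_{\hat f}\mathcal R_\varepsilon(\hat f;\alpha,L)\asymp r_\varepsilon(\alpha)\asymp J(\varepsilon),\qquad \psi_\varepsilon(\alpha,L)\asymp\varepsilon^{2w_*}\Big(\log\frac1\varepsilon\Big)^{w_*-\beta}.$$
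*Consequently Theorem 2 applies, and so does Corollary 1 with $N=\lceil\sqrt{\log\log(1/\varepsilon)}\,\rceil$.*

(ii) *If* (16) *fails, then $\inf_{\hat f}\mathcal R_\varepsilon(\hat f;\alpha,L)/J(\varepsilon)\to\infty$.*

(iii) *If $\Gamma=\mathbf T$, then $w\equiv\alpha/\gamma$. Otherwise $w_*<\alpha/\gamma$. If $\Gamma$ is a single arc, then $\beta=1/2$, and $w$ attains its minimum only opposite the midpoint of the arc.*

Thus, under (16), adaptation costs a factor of order $\log^{w_*}(1/\varepsilon)$. As an illustration of the dichotomy, a density $h\asymp\exp(-|x|^{-s})$ on $[-\pi,\pi]$ gives the minimax rate of the uniform design if and only if $s<1$.

For the whole circle we can identify the constant. Define
$$A_h(Q)=\sup\Big\{\sum_ke^{\rho k}|\nu_k|^2\colon\ \int\Big|\sum_k\nu_ke^{-ikx}\Big|^2h\,dm\le1,\ \ \sum_ke^{\gamma k}|\nu_k|^2\le Q\Big\},\tag{17}$$
where $(\nu_k)_{k\in\mathbf Z}$ is complex and finitely supported. Shifting the index gives $A_h(e^\gamma Q)=e^\rho A_h(Q)$, so $Q^{-\rho/\gamma}A_h(Q)$ is periodic in $\log Q$.

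**Theorem 4.** *If $\Gamma=\mathbf T$ and $\int\log h\,dm>-\infty$, then*
$$\psi_\varepsilon(\alpha,L)=(1+o(1))\,\delta^2A_h(L/\delta^2),\qquad\text{where }\ \delta^2=\frac{4\rho}\gamma\,\varepsilon^2\log\frac1\varepsilon.\tag{18}$$

*Remark 2.* For $h\equiv1$, (17) is the linear program (22)–(23) of [4]. The singular part $\mu_s$ does not enter (18), so measurements concentrated on a null set do not improve even the constant. Also $A_h\ge A_1$, because averaging shows that every polynomial admissible for $A_1$ has a rotation admissible for $A_h$. The uniform design therefore has the best constant.

**5. Proofs.** Positive constants $c,C$ may change from line to line. They may depend on the model and on $\alpha,L$, but not on $\varepsilon$, $N$ or $f$. We take $\varepsilon$ small throughout.

**5.1. Proof of Theorem 1.**

**Lemma 1.** *Operators satisfying* (10) *and* (11) *exist.*

*Proof.* Write $a=\alpha_j$, $\delta=\delta_j$, $v=v_j$, $G=G_j$ and $\omega=\omega(\delta;a,\ell)$. We first rederive the optimality of Tikhonov's method, due to Melkman and Micchelli [18].

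By Brickman's theorem [2], two quadratic forms map the unit sphere of a real Euclidean space of dimension at least three onto a convex set. Applying this to three-dimensional subspaces shows that
$$\{(\|Ku\|^2/\delta^2,\ \|u\|_a^2/\ell)\colon\|u\|=1,\ \|u\|_a<\infty\}$$
is convex. By the definition of $\omega$, it misses the quadrant $(-\infty,\omega^{-2})^2$. Separating the two sets and slightly increasing the coefficients, we find $p,q>0$ such that
$$\|u\|^2\le p\|Ku\|^2+q\|u\|_a^2\quad\text{for all }u,\qquad p\delta^2+q\ell\le(1+1/N)^2\omega^2.$$
Let $Ry$ minimize $p\|Kg-y\|^2+q\|g\|_a^2$ over $g$. Then $R$ is linear, and by Pythagoras' theorem
$$p\|K(u-Ry)\|^2+q\|u-Ry\|_a^2\le p\|Ku-y\|^2+q\|u\|_a^2.\tag{19}$$
Hence $\|u-R(Ku+z)\|\le(1+1/N)\omega$ whenever $\|u\|_a^2\le\ell$ and $\|z\|\le\delta$. In particular, $\|R\|\le2\omega/\delta$.

Let $P$ be the spectral projection of $GG^*$ for the eigenvalues exceeding $(\omega/(N\delta))^2$. By (4),
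$$\operatorname{rank}P\le\Big(\frac{N\delta v}{\varepsilon\omega}\Big)^2,\qquad\|(I-P)G\|\le\frac\omega{N\delta}.$$
Set $S=PR+(I-P)G$. Then $\varepsilon\|S\|_{HS}\le\varepsilon\|R\|\sqrt{\operatorname{rank}P}+v\le3Nv$. Moreover,
$$u-S(Ku+z)=P[u-R(Ku+z)]+(I-P)(u-GKu)-(I-P)Gz.$$
For $u,z$ as above, the three terms have norms at most $(1+1/N)\omega$, $\sqrt\ell\,v$ and $\omega/N$. Homogeneity gives (10). ∎

**Lemma 2.** *Let $0<a\le a'$ and $\Lambda=\varepsilon^{-(a'-a)/a}$. With $C$ depending only on $\|K\|$,*
$$r_\varepsilon(a)\le C\Lambda^2r_\varepsilon(a'),\qquad \omega(\delta;a,L)\le\Lambda\Big(1+\frac{C\varepsilon\sqrt L}\delta\Big)\omega(\delta;a',L)+\varepsilon\sqrt L.$$

*Proof.* Write $f=f_1+f_2$, where $f_1$ contains the coordinates with $e^{at_k}\le\varepsilon^{-2}$. Then $\|f_1\|_{a'}\le\Lambda\|f\|_a$ and $\|f_2\|\le\varepsilon\|f\|_a$. Together with (6), this gives the second inequality. If $G$ satisfies (4) at $a'$ and $v'=r_\varepsilon(a')^{1/2}\ge\varepsilon$, then
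$$\|f-GKf\|\le(\Lambda v'+\varepsilon+\|K\|v')\|f\|_a.$$
This gives the first. ∎

*Proof of Theorem 1.* Let $f\in\Theta(\alpha,L)$, and let $N$ be large, in particular $N\ge\max(L,2/L)$. Let $j_*$ be the largest index with $\alpha_{j_*}\le\alpha$. Write $a=\alpha_{j_*}$, $v=r_\varepsilon(\alpha)^{1/2}$ and $\psi=\psi_\varepsilon(\alpha,L)$.

When $a$ or $\alpha_{j_*-1}$ is compared with $\alpha$ in Lemma 2, we have $\Lambda=1+O(1/n)$. Thus $v\le v_{j_*}\le v_{j_*-1}\le Cv$. By (5),
$$2\tau\varepsilon^2n\le\delta_\varepsilon^2(\alpha)\le\delta_{j_*}^2\le\delta_\varepsilon^2(\alpha)+C\varepsilon^2\log n.$$
Lemma 2 and (6) now yield
$$\omega(\delta_{j_*};a,L)\le(1+Cn^{-1/2})\sqrt\psi+Cv,\qquad D_{j_*}\le C(\sqrt\psi+v).\tag{20}$$

If $u$ is the difference of two elements of $\mathcal F_j$, $j\ge1$, then $\|u\|_{\alpha_j}\le2\sqrt N$. Also $\|S_{j,1}(Ku+z)\|\le12Nv_j$ for some $\|z\|\le2\delta_j$. By (10),
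$$\operatorname{diam}\mathcal F_j\le14ND_j.\tag{21}$$
This holds for $j=0$ as well, since $D_0\ge1$.

*Step 1: the true signal rarely fails a test.* The Gaussian element $\varepsilon S_{j,\ell}\xi$ has norm at most $6Nv_j$ with probability at least $3/4$, by (11). Its Cameron–Martin unit ball is $U=\{\varepsilon S_{j,\ell}z\colon\|z\|\le1\}$. By the Gaussian isoperimetric inequality [1], adding $sU$ to a set of probability at least $1/2$ gives a set of probability at least $\Phi(s)$. Therefore
$$\mathbf P_f\{f\text{ fails test }j\}\le N^2e^{-\delta_j^2/(2\varepsilon^2)}=\frac{N^2\varepsilon^2}{n^6v_{j-1}^2}.$$

Let $\mathcal A=\{f\in\mathcal F_{j_*}\}$. Outside $\mathcal A$ there is an $i<j_*$ such that $f\in\mathcal F_i$ and $f$ fails test $i+1$. Then $\hat\jmath\ge i$, so (21) gives $\|f^*-f\|\le(14N+e^N)D_i\le Cn^{3/2}v_i$. Since $j_*\le\alpha n^2$,
$$\mathbf E_f\|f^*-f\|^2\mathbf I\{\mathcal A^c\}\le\sum_{i<j_*}Cn^3v_i^2\,\frac{N^2\varepsilon^2}{n^6v_i^2}\le\varepsilon^2.\tag{22}$$

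*Step 2: an undetected signal costs at most $\psi$.* Let $\ell$ be the largest element of $\mathcal L$ not exceeding $L$, and let $S=S_{j_*,\ell}$. We claim that on $\mathcal A\cap\{f\notin B\}$,
$$\|\hat g-f\|\le Z:=(1+C/N)\sqrt\psi+CNv+\varepsilon\|S\xi\|.\tag{23}$$

Put $u=f-\hat g$. On this event $\hat\jmath\ge j_*$ and $e^ND_{\hat\jmath}<\|u\|\le14ND_{j_*}$. On the other hand, Lemma 2 gives
$$D_{j_*}\le C\exp\{n(\alpha_{\hat\jmath}-a)/a\}\,D_{\hat\jmath}.$$
For large $N$ it follows that $\alpha_{\hat\jmath}\ge a+\eta$, where $\eta=aN/(2n)$. In particular, $\|\hat g\|_{a+\eta}\le\sqrt N$.

This extra smoothness makes $\hat g$ almost orthogonal to $u$. We have $\|u\|_a\le2\sqrt N$ and, by (5), $\|u\|\le CN\sqrt n\,v\le\varepsilon^{\tau/3}$. Interpolating as in [19],
$$|(u,\hat g)_a|\le\|u\|_{a-\eta}\|\hat g\|_{a+\eta}\le\sqrt N\,\|u\|^{\eta/a}\|u\|_a^{1-\eta/a}\le2Ne^{-\tau N/6}.$$
Hence, for large $N$,
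$$\|u\|_a^2\le\|f\|_a^2+2|(u,\hat g)_a|\le L+1/N\le(1+C/N)\,\ell.$$
Since $\hat g$ passes test $j_*$, there is a $z$ with $\|z\|\le\delta_{j_*}$ and $\|S(Ku+z)\|\le6Nv_{j_*}+\varepsilon\|S\xi\|$. Now (10) and (20) give (23).

*Step 3: conclusion.* Let $\zeta$ be the maximum of $\|G_{j(t)}Y-f\|$ over the powers of two $t\in[v_{j_*},D_{j_*}/N]$, with $\zeta=0$ if there are none. For each such $t$ we have $j(t)\le j_*$, so the mean squared error is at most $(L+1)t^2$. Summing over $t$ and using (20), we get
$$(\mathbf E_f\zeta^2)^{1/2}\le C(\sqrt\psi+v)/N.$$

On $\mathcal A$ we have $\hat t\le D_{j_*}/N$, and there are two cases.

- Suppose $\hat t\ge v_{j_*}$. Then $\|\tilde f-f\|\le\zeta$. If $f\in B$, projection onto $B$ does not increase this error. If $f\notin B$, then $\|f^*-f\|\le\max(Z,\zeta)$, because $f^*$ lies on the segment $[\hat g,\tilde f]$.
- Suppose $\hat t<v_{j_*}$. Then the radius of $B$ is at most $2Ne^Nv_{j_*}$. Whether or not $f\in B$, we get $\|f^*-f\|\le Z+4Ne^Nv_{j_*}$.

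Thus $\|f^*-f\|\le Z+\zeta+CNe^Nv$ on $\mathcal A$. Minkowski's inequality, (11) and (22) give (13), since $CNe^N\le e^{2N}$ for large $N$. ∎

**5.2. Proof of Theorem 2.**

**Lemma 3.** *Assume a power rate at $\alpha_0$, and let $0<\kappa<1$. Then $r_\varepsilon(\alpha)\le C\varepsilon^{2-2\kappa}$ for all sufficiently large $\alpha$.*

*Proof.* Take $G$ from (4) at $\alpha_0$ and at the noise level $\varepsilon_1=\varepsilon^\kappa$. Then $\|G\|_{HS}\le1/\varepsilon_1$. Let $\Pi$ project onto the coordinates with $e^{\alpha_0t_k}\le\varepsilon_1^{-\tau}/4$. On the range of $\Pi$ we have $\|f-\Pi GKf\|\le\|f\|/2$, so $\Pi GK\Pi$ is invertible there.

The operator $G'=(\Pi GK\Pi)^{-1}\Pi G$ satisfies $G'K\Pi=\Pi$ and $\|G'\|_{HS}\le2/\varepsilon_1$. Its variance is at most $4\varepsilon^{2-2\kappa}$. Its bias satisfies
$$\|f-G'Kf\|\le C\varepsilon_1^{-1}\|f-\Pi f\|\le C\varepsilon_1^{-1}(4\varepsilon_1^\tau)^{\alpha/(2\alpha_0)}\|f\|_\alpha\le\varepsilon\|f\|_\alpha$$
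when $\alpha$ is large. ∎

*Proof of Theorem 2.* We use a two-point argument of the kind introduced in [14] and [3]. Write $\psi$, $r$, $\delta$ for $\psi_\varepsilon(\alpha_0,L_0)$, $r_\varepsilon(\alpha_0)$, $\delta_\varepsilon(\alpha_0)$. By (14), we can choose $0<s_0<s_1<s<1$ with $\mathcal R_\varepsilon(\hat f;\alpha_0,L_0)\le s_0^2\psi$.

Since $\Theta(\alpha_0,L_0)$ is compact, it contains an $f_0$ with $\|f_0\|=s\sqrt\psi$ and $\|Kf_0\|\le s\delta$. The event $\mathcal E=\{\|\hat f-f_0\|\le s_1\sqrt\psi\}$ has $\mathbf P_{f_0}$-probability at least $p=1-s_0^2/s_1^2$. By the Neyman–Pearson lemma, and because $\delta/\varepsilon\to\infty$ and $s^2<s$,
$$\mathbf P_0(\mathcal E)\ge\Phi\big(\Phi^{-1}(p)-s\delta/\varepsilon\big)\ge e^{-s\delta^2/(2\varepsilon^2)}=(\varepsilon^2/r)^s.$$
Put $\kappa=\tau(1-s)/4$. Since $\psi\ge cr$, we obtain
$$\mathbf E_0\|\hat f\|^2\ge(s-s_1)^2\psi\,(\varepsilon^2/r)^s\ge c\,\varepsilon^{2-4\kappa}.$$

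For large $\alpha$, Lemma 3 and (7) give $\psi_\varepsilon(\alpha,L)\le Cn\varepsilon^{2-2\kappa}$. As $0\in\Theta(\alpha,L)$, the second ratio in the theorem is at least $c\varepsilon^{-2\kappa}/n$. The first is at least $c/n$, by (6) and (7). ∎

**5.3. Proof of Theorem 3.** We use the classical fact that $\pi_x$ has a bounded density on $\partial\Sigma$ and a density of order $d^{-1/2}$ on $\Gamma$. This is seen by opening each slit with a square root. The bounds are uniform in $x$ by Harnack's inequality.

Put $M_s(g)=\int|g(x+is/2)|^2\,dm(x)$. For real $f$, let $g$ be the analytic continuation of the series (2). Parseval's identity gives
$$\|f\|^2\le2M_\rho(g)\le2\|f\|^2,\qquad\|f\|_\alpha^2\le2M_{\pm\gamma}(g)\le\|f\|_\alpha^2+\|f\|^2.\tag{24}$$

The first lemma is a weighted form of the two-constants theorem.

**Lemma 4.** *Under* (16)*, every complex trigonometric polynomial $g$ satisfies*
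$$|g(z_x)|^2\le C\Big(\int|g|^2h\,dm\Big)^{w(x)}\big(M_\gamma(g)+M_{-\gamma}(g)\big)^{1-w(x)}.$$
*If $\Gamma=\mathbf T$, the term $M_{-\gamma}(g)$ may be omitted.*

*Proof.* By subharmonicity, $\log|g(z_x)|^2\le\int\log|g|^2\,d\pi_x$. Let $p_x$ be the density of $\pi_x|_\Gamma/w(x)$. Jensen's inequality gives
$$\int_\Gamma p_x\log|g|^2\,dm\le\log\int|g|^2h\,dm+\int_\Gamma p_x\log\frac{p_x}h\,dm.$$
The last integral is bounded above by (16). Argue in the same way on $\partial\Sigma$, with 1 in place of $h$. If $\Gamma=\mathbf T$, the lower boundary circle has no harmonic measure. ∎

The next construction is modelled on Chebyshev polynomials for several intervals. The correction of periods is in the spirit of Widom [23].

**Lemma 5.** *There is a constant $C_0$, depending only on $\Gamma$ and $\gamma$, with the following property. For every smooth real function $b$ on $\mathbf T$ there exist*

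- *a continuous function $V$ on $\overline\Sigma$, harmonic in $\Sigma\setminus\Gamma$, with $V=0$ on $\Gamma$ and $|V(x\pm i\gamma/2)-b(x)|\le C_0$;*
- *a holomorphic function $T$ on $\Sigma$, real on $\mathbf T$, with $|\sinh V|\le|T|\le\cosh V$.*

*Proof.* Let $V_b$ solve the Dirichlet problem with data 0 on $\Gamma$ and $b$ on both boundary circles. It is even in $\operatorname{Im}z$. Let $F_i(b)$ be its flux through the upper side of the $i$th component of $\Gamma$.

The functionals $F_i$ are linearly independent. Indeed, suppose $\sum c_iF_i=0$. Let $U$ solve the Dirichlet problem with data $c_i$ on the $i$th component and 0 on $\partial\Sigma$. Green's formula and symmetry show that the normal derivative of $U$ vanishes on $\partial\Sigma$. Hence $U\equiv0$, and all $c_i=0$.

Fix smooth functions $b_l$ with $F_i(b_l)=2\pi\mathbf I\{i=l\}$. Given $b$, choose $s_l\in[0,1)$ so that all fluxes of $V=V_{b+\sum s_lb_l}$ lie in $2\pi\mathbf Z$. Then $C_0=\sum_l\max|b_l|$ will do.

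Let $\tilde V$ be a harmonic conjugate of $V$ in the strip $0<\operatorname{Im}z<\gamma/2$. By symmetry, $\tilde V$ is constant on each gap of $\Gamma$. By the choice of fluxes, we may take all these constants in $2\pi\mathbf Z$, and the period of $\tilde V$ also lies in $2\pi\mathbf Z$.

Thus $T=\cosh(V+i\tilde V)$ is periodic, and $\operatorname{Im}T=\sinh V\sin\tilde V$ tends to zero at every real point. The reflection principle extends $T$ to $\Sigma$. The bounds follow from $|T|^2=\sinh^2V+\cos^2\tilde V$. ∎

**Lemma 6.** *Let $\phi$ be a real trigonometric polynomial with $\int e^{2\phi}d\mu=1$. For $\delta<\delta_0(\phi)$,*
$$\omega^2(\delta;\alpha,L)\ge c\int\delta^{2w(x)}\exp\Big(2\int_\Gamma\phi\,d\pi_x\Big)dm(x),\tag{25}$$
*where $c$ does not depend on $\phi$.*

*Proof.* Put $t=\log(1/\delta)$, and apply Lemma 5 to $b(x)=t-\operatorname{Re}\phi(x+i\gamma/2)$. The function $U=V+\operatorname{Re}\phi$ is harmonic off $\Gamma$. It equals $\phi$ on $\Gamma$ and is within $C_0$ of $t$ on $\partial\Sigma$. For large $t$ we have $V\ge0$ and $U\le t+C_0$ on $\Sigma$, and $V(z_x)\ge1$ for all $x$.

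Hence $g=\delta e^\phi T$ satisfies $|g|\le\delta e^\phi$ on $\Gamma$ and $|g|\le e^{C_0}$ on $\Sigma$. Also
$$|g(z_x)|\ge\frac\delta4e^{U(z_x)}\ge\frac{e^{-C_0}}4\,\delta^{w(x)}\exp\Big(\int_\Gamma\phi\,d\pi_x\Big).$$
By (24), $g=Kf$ for a real $f$ with $\|Kf\|\le\delta$, $\|f\|_\alpha^2\le2e^{2C_0}$ and $\|f\|^2\ge M_\rho(g)$. Rescaling $f$ gives (25). ∎

*Proof of Theorem 3.* (i) Put $\mathcal Q(f)=\varepsilon^{-2}\|Kf\|^2+\|f\|_\alpha^2$. By Lemma 4, (24) and density,
$$|g(z_x)|^2\le C\varepsilon^{2w(x)}\mathcal Q(f).$$
Let $\{f_i\}$ be a $\mathcal Q$-orthonormal basis, with continuations $g_i$. Bessel's inequality, applied to the real and imaginary parts of evaluation at $z_x$, gives $\sum_i|g_i(z_x)|^2\le C\varepsilon^{2w(x)}$. Integrating and using (24), we get $\sum_i\|f_i\|^2\le CJ(\varepsilon)$. This sum is the squared Hilbert–Schmidt norm of the embedding of the $\mathcal Q$-space into $H$.

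Let $R$ be the Tikhonov operator with $a=\alpha$, $p=\varepsilon^{-2}$ and $q=1$. By (19),
$$\mathcal Q(f-RKf)\le\|f\|_\alpha^2,\qquad\mathcal Q(Ry)\le\varepsilon^{-2}\|y\|^2.$$
So the squared bias of $RY$ on $\Theta(\alpha,1)$ and its variance are both at most $CJ(\varepsilon)$. With (7) and Lemma 6 for $\phi=0$, this gives
$$cJ(\varepsilon)\le\Phi(-1)\,\omega^2(\varepsilon;\alpha,L)\le\inf_{\hat f}\mathcal R_\varepsilon(\hat f;\alpha,L)\le\max(1,L)\,r_\varepsilon(\alpha)\le CJ(\varepsilon).$$
By (15), the rate is a power rate and $\delta_\varepsilon(\alpha)\asymp\varepsilon\sqrt n$. Hence $\psi_\varepsilon(\alpha,L)\asymp J(\varepsilon\sqrt n)\asymp n^{w_*}J(\varepsilon)$.

(ii) Suppose the conclusion fails. By (7), $\omega^2(\delta;\alpha,L)\le CJ(\delta)$ along a sequence $\delta\to0$. Along a subsequence, the probability measures $\delta^{2w}dm/J(\delta)$ converge weakly to some $\sigma$. By (25) and Jensen's inequality,
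$$2\int\!\!\int_\Gamma\phi\,d\pi_x\,d\sigma(x)\le C$$
for every $\phi$ as in Lemma 6, with $C$ independent of $\phi$.

Let $\bar p$ be the density of $\int\pi_x|_\Gamma\,d\sigma(x)$, normalized to have mass one. Then
$$\int2\phi\,\bar p\,dm-\log\int e^{2\phi}d\mu\le C$$
for all real trigonometric polynomials $\phi$, and so for all continuous $\phi$. By the Donsker–Varadhan formula, the supremum of the left side is the relative entropy of $\bar p\,dm$ with respect to $\mu$. Thus $h>0$ almost everywhere on $\Gamma$, and $\int_\Gamma\bar p\log(\bar p/h)\,dm<\infty$. Since $\bar p\asymp d^{-1/2}$, this implies (16).

(iii) Let $\mathrm w(x,y)$ be the harmonic measure of $\Gamma$ at $x+iy$. Comparison with $1-2y/\gamma$ in the upper half of $\Sigma$ proves the first two assertions.

Now let $\Gamma$ be an arc centred at 0. For $0<s<\pi$, consider $\mathrm w(x,y)-\mathrm w(2s-x,y)$ on the half-cylinder $s-\pi<x<s$. A point of this half-cylinder whose mirror image lies in $\Gamma$ is itself in $\Gamma$. So the difference is harmonic off $\Gamma$, nonnegative on $\Gamma$, and zero on the boundary. It is therefore nonnegative, which gives $\partial_x\mathrm w(s,y)\le0$ for $y>0$.

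In the upper half of $\Sigma$, the function $\partial_x\mathrm w$ is harmonic and not identically zero. It vanishes at $x=\pi$ by symmetry. The strong maximum principle and Hopf's lemma give $\partial_x\mathrm w<0$ for $0<x<\pi$ and $\partial_x^2\mathrm w(\pi,\rho/2)>0$. Hence $w$ has a unique minimum, at $\pi$, and it is nondegenerate. ∎

**5.4. Proof of Theorem 4.** By Theorem 3, $\delta_\varepsilon(\alpha)\sim\delta$. By (6), it remains to show that $\omega^2(1;\alpha,Q)\sim A_h(Q)$ as $Q\to\infty$.

The function $A_h$ is positive, and it is finite by Lemma 4. Both functions of $Q$ are nondecreasing, and grow by at most a factor $s$ when $Q$ is multiplied by $s\ge1$. It is therefore enough to prove, for fixed $Q$ and integers $W\to\infty$, that
$$e^{-\rho W}\omega^2(1;\alpha,Qe^{\gamma W})\to A_h(Q).\tag{26}$$
Identify a sequence $\nu$ with the polynomial $\nu(x)=\sum\nu_ke^{-ikx}$, so that $M_s(\nu)=\sum e^{sk}|\nu_k|^2$. By the Riemann–Lebesgue lemma,
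$$\int\big[\sqrt2\operatorname{Re}(e^{-iWx}\nu)\big]^2h\,dm\to\int|\nu|^2h\,dm.\tag{27}$$

*Upper bound.* Take real trigonometric polynomials $f_W$ that are feasible and asymptotically extremal for the modulus in (26). Put $g_W=Kf_W$ and $\nu^W=\sqrt2e^{iWx}g_W$. Theorem 3 and (7) give $\|f_W\|^2\le Ce^{\rho W}$. Hence, by (24),
$$M_\rho(\nu^W)\ge e^{-\rho W}\|f_W\|^2,\qquad M_\gamma(\nu^W)\le Q+o(1),\qquad\int|\nu^W|^2h\,dm\le2.$$

Let $X$ be the completion of the trigonometric polynomials with respect to the quadratic form $\int|\nu|^2h\,dm+M_\gamma(\nu)$. By Lemma 4, the evaluations at the points $z_x$ are uniformly bounded on $X$. So restriction to the circle $\operatorname{Im}z=\rho/2$ is a Hilbert–Schmidt map into $L_2$, and $M_\rho$ is weakly sequentially continuous on $X$.

Let $\nu$ be a weak limit point of $\nu^W$. Then $M_\gamma(\nu)\le Q$. For any trigonometric polynomial $\chi$, the Cauchy–Schwarz inequality and (27) give
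$$\operatorname{Re}\int\nu^W\bar\chi\,h\,dm=\int g_W\sqrt2\operatorname{Re}(e^{-iWx}\chi)\,h\,dm\le\Big(\int|\chi|^2h\,dm\Big)^{1/2}+o(1).$$
Hence $\int|\nu|^2h\,dm\le1$. Polynomials are dense in $X$, so $M_\rho(\nu)\le A_h(Q)$. This proves the upper bound in (26).

*Lower bound.* Let $\nu$ be admissible in (17). We remove the singular part of $\mu$ as in the usual proof of Szegő's theorem.

Given $0<\eta<1$, choose a compact set $F$ with $m(F)=0$ and $\mu_s(\mathbf T\setminus F)<\eta$. Choose a smooth $\phi\le0$ with $\phi\le\log\eta$ on $F$ and $\int\phi\,dm\ge-\eta$. A Fejér mean of high order of the outer function with modulus $e^\phi$ is a polynomial $p$ such that
$$|p|\le1\ \text{ on the closed disc},\qquad p(0)\ge e^{-\eta},\qquad|p(e^{ix})|\le2\eta\ \text{ for }x\in F.$$
As $\eta\to0$, the first two properties force $p\to1$ locally uniformly in the open disc. Thus $\nu'(x)=\nu(x)p(e^{ix})$ satisfies
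$$\int|\nu'|^2h\,dm\le1,\qquad\int|\nu'|^2d\mu_s\to0,\qquad M_s(\nu')\to M_s(\nu)\quad(s=\rho,\gamma).$$

Define $f$ by $Kf=\sqrt2\operatorname{Re}(e^{-iWx}\nu')$. For large $W$,
$$\|f\|^2=e^{\rho W}M_\rho(\nu'),\qquad\|f\|_\alpha^2=e^{\gamma W}M_\gamma(\nu').$$
By (27), $\|Kf\|^2\le1+2\int|\nu'|^2d\mu_s+o(1)$. Rescale $f$ to meet both constraints, let $W\to\infty$, and then let $\eta\to0$. The lower limit in (26) is then at least $M_\rho(\nu)$. Taking the supremum over $\nu$ completes the proof. ∎

**REFERENCES**

1. *Borell C.* The Brunn–Minkowski inequality in Gauss space. — Invent. Math., 1975, v. 30, p. 207–216.
2. *Brickman L.* On the field of values of a matrix. — Proc. Amer. Math. Soc., 1961, v. 12, p. 61–66.
3. *Brown L. D., Low M. G.* A constrained risk inequality with applications to nonparametric functional estimation. — Ann. Statist., 1996, v. 24, p. 2524–2535.
4. *Cavalier L., Golubev Y., Lepski O., Tsybakov A.* Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. — Teor. Veroyatn. Primen., 2003, v. 48, № 3.
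5. *Cavalier L., Tsybakov A. B.* Sharp adaptation for inverse problems with random noise. — Probab. Theory Relat. Fields, 2002, v. 123, p. 323–354.
6. *Demanet L., Townsend A.* Stable extrapolation of analytic functions. — Found. Comput. Math., 2019, v. 19, p. 297–331.
7. *Donoho D. L.* Statistical estimation and optimal recovery. — Ann. Statist., 1994, v. 22, p. 238–270.
8. *Goldenshluger A., Nemirovski A.* On spatially adaptive estimation of nonparametric regression. — Math. Methods Statist., 1997, v. 6, p. 135–170.
9. *Golubev Y.* On universal oracle inequalities related to high-dimensional linear models. — Ann. Statist., 2010, v. 38, p. 2751–2780.
10. *Golubev G. K., Khasminskii R. Z.* A statistical approach to the Cauchy problem for the Laplace equation. — IMS Lecture Notes Monogr. Ser., v. 36, p. 419–433.
11. *Grabovsky Y., Hovsepyan N.* Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. — arXiv:1907.13325.
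12. *Juditsky A., Nemirovski A.* Aggregating estimates by convex optimization. — arXiv:2107.07836.
13. *Klemelä J., Tsybakov A. B.* Sharp adaptive estimation of linear functionals. — Ann. Statist., 2001, v. 29, p. 1567–1600.
14. *Lepski O. V.* On a problem of adaptive estimation in Gaussian white noise. — Teor. Veroyatn. Primen., 1990, v. 35, p. 459–470.
15. *Lepski O. V., Spokoiny V. G.* Optimal pointwise adaptive methods in nonparametric estimation. — Ann. Statist., 1997, v. 25, p. 2512–2546.
16. *Li H., Werner F.* Adaptive minimax optimality in statistical inverse problems via SOLIT — Sharp Optimal Lepskii-Inspired Tuning. — arXiv:2304.10356.
17. *Mair B., Ruymgaart F. H.* Statistical inverse estimation in Hilbert scales. — SIAM J. Appl. Math., 1996, v. 56, p. 1424–1444.
18. *Melkman A. A., Micchelli C. A.* Optimal estimation of linear operators in Hilbert spaces from inaccurate data. — SIAM J. Numer. Anal., 1979, v. 16, p. 87–105.
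19. *Natterer F.* Error bounds for Tikhonov regularization in Hilbert scales. — Appl. Anal., 1984, v. 18, p. 29–37.
20. *Pensky M.* Spatially inhomogeneous linear inverse problems with possible singularities. — arXiv:1206.4340.
21. *Trefethen L. N.* Quantifying the ill-conditioning of analytic continuation. — BIT, 2020, v. 60, p. 901–915.
22. *Tsybakov A. B.* On the best rate of adaptive estimation in some inverse problems. — C. R. Acad. Sci. Paris, Sér. I, 2000, v. 330, p. 835–840.
23. *Widom H.* Extremal polynomials associated with a system of curves in the complex plane. — Adv. Math., 1969, v. 3, p. 127–232.
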